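\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\aS}{\mathcal{S}}
\newcommand{\aA}{\mathcal{A}}
\newcommand{\aC}{\mathcal{C}}
\newcommand{\aU}{\mathcal{U}}
\newcommand{\aW}{\mathcal{W}}
\newcommand{\dT}{\mathsf{T}}
\newcommand{\gG}{\mathfrak{G}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\sinit}{s_{\mathrm{init}}}

\begin{document}

\title{A Short Correctness Proof for\\ Higher-Order Safety Shields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Higher-Order Safety Shields}
\institute{}
\maketitle

\begin{abstract}
A differential safety property of order $k$ constrains the discrete derivatives, up to the $k$-th, of a trajectory in a finite game. Cano, Henzinger, and Kueffner gave an algorithm that, for $k\geq1$, computes a maximally permissive shield reading only the last $k$ states, whenever the property can be enforced. They also showed that $k-1$ states may not suffice, and that a hierarchy of properties can be solved one order at a time. We give short, self-contained proofs of these three theorems. The correctness of both algorithms follows from one loop invariant, stated on entire histories, with no product game and no shifting of strategies between windows. The lower bound becomes a parity check on a three-state graph that is the same for every $k\geq2$. Time bounds count operations on windows at unit cost. We amend the original pseudocode in two places: a propagation case is missing at order one, and one loop must skip pruned windows to meet the refined time bound.
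\end{abstract}

\section{Introduction}

A driver who can no longer brake in time has already made the mistake, although nothing has gone wrong yet. A shield prevents such mistakes by withholding every action after which safety cannot be guaranteed~\cite{bloem}. When safety concerns speed, acceleration, or jerk, the current position does not tell the shield which actions these are, and it has to look into the past.

Cano, Henzinger, and Kueffner~\cite{chk} determined how far. Consider a finite game with states $\aS$ and actions $\aA$, and an enforceable constraint on derivatives of order at most $k$, where $k\geq1$. Their main theorem says that a \emph{direct synthesis} algorithm computes, in $\bigO(|\aS|^{k+1}|\aA|)$ unit-cost steps, a maximally permissive shield that reads the last $k$ states. They complement it with a matching bound on history length and an \emph{iterative synthesis} algorithm for hierarchies of constraints.

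Their proof defines what it means to win from a truncated history. Each move discards the oldest state, so strategies have to be shifted from one window to the next and glued together. The winning windows are then identified with a largest invariant family, and that family with the output of the algorithm. Hierarchies need two further lemmas, one to pass between window lengths and one for the first moves of a run.

Most of this work disappears if histories are not truncated. A strategy that is safe from a history is, unchanged, safe from every continuation it allows, and safe for every weaker requirement. We therefore define the safe actions on entire histories and compare the algorithm's table with them directly. \emph{No safe action is ever deleted}, because every successor of a safe action has a safe action of its own. \emph{Every surviving action is safe}, because the final table is itself a safe strategy. That $k$ states suffice is a consequence of this equality and plays no part in proving it.

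The algorithms and the three theorems are due to~\cite{chk}, and we keep their numbering. Our contribution is the proofs.
\begin{enumerate}
\item We prove one propagation lemma (Lemma~\ref{lem:prop}). Direct synthesis and each level of iterative synthesis are instances of it (Theorems~\ref{thm:direct} and~\ref{thm:iter}).
\item We prove the lower bound for all $k\geq2$ with three states and two atoms (Theorem~\ref{thm:hard}). The original construction has $k+3$ states and relies on an expressiveness lemma.
\item We make two small repairs to the printed algorithms, one needed for correctness at order one and one for the refined time bound (Appendix~\ref{app:remarks}).
\end{enumerate}
The complete proofs are in Appendix~\ref{app:proofs}. They use no result from~\cite{chk} or from the theory of safety games.

\section{Preliminaries}
\label{sec:prelim}
This section fixes the model of~\cite{chk}, phrased in terms of finite histories.

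\paragraph{Turn-based games.}
We fix a finite set $\aS$ of states, an initial state $\sinit$, a finite non-empty set $\aA$ of actions, and non-empty successor sets $\dT(s,a)\subseteq\aS$. The controller picks $a$, and the environment picks the next state from $\dT(s,a)$. We write $s\to s'$ if $s'\in\dT(s,a)$ for some $a$.

A \emph{history} is any non-empty word $w=s_1\cdots s_n$ over $\aS$, and $\aS^{\leq m}$ is the set of histories of length at most $m$. The history $w$ is \emph{path-connected} if $s_1\to\dots\to s_n$. We put $\dT(w,a)\coloneqq\dT(s_n,a)$ and write $[w]_m$ for the suffix of $w$ of length $\min\{m,n\}$.

\paragraph{Strategies.}
A strategy $\zeta$ assigns a set $\zeta(w)\subseteq\aA$ to each history $w$. It is \emph{$m$-history dependent} if $\zeta(w)$ depends only on $[w]_m$. The \emph{plays of $\zeta$ from} a history $u$ are defined inductively: $u$ is a play, and if $w$ is a play, $a\in\zeta(w)$, and $s\in\dT(w,a)$, then $ws$ is a play.

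Let $P$ be a set of histories. We say that $\zeta$ \emph{enforces $P$ from $u$} if every play $w$ of $\zeta$ from $u$ satisfies $w\in P$ and $\zeta(w)\neq\emptyset$. In the game $\gG_P$, a strategy is \emph{winning} if it enforces $P$ from $\sinit$. A winning strategy is \emph{maximally permissive} if its plays from $\sinit$ include those of every winning strategy. If a strategy never blocks, each of its plays extends to an infinite one, so these notions agree with their usual formulation through infinite paths from $\sinit$.

\paragraph{Shields.}
A shield offers the controller the actions of a maximally permissive winning strategy. The natural candidate permits exactly the \emph{safe actions}
\[
\mu_P(w)\coloneqq\bigcup\{\zeta(w)\mid \zeta\text{ enforces $P$ from $w$}\}.
\]
Thus $\mu_P(w)\neq\emptyset$ iff $P$ can be enforced from $w$. Taking such a union is a classical idea~\cite{rw}, and the next lemma is folklore.

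\begin{restatable}[Safe actions]{lemma}{lemSafe}
\label{lem:safe}
For every set $P$ of histories and every history $w$,
\begin{equation}
\label{eq:rec}
\mu_P(w)=\{a\in\aA\mid w\in P\text{ and }\mu_P(ws)\neq\emptyset\text{ for all }s\in\dT(w,a)\}.
\end{equation}
If $\gG_P$ has a winning strategy, then $\mu_P$ is a maximally permissive one.
\end{restatable}

\section{Differential Safety Properties}
\label{sec:dsp}
Let $\aS\subseteq\mathbb R^d$ and fix a time step $\Delta\tau>0$.

\paragraph{Discrete derivatives.}
For $w=s_1s_2\cdots$ and $j<t\leq|w|$, the $j$-th discrete derivative at time $t$ is the $j$-fold backward difference quotient
\begin{equation}
\label{eq:der}
\partial^j_t(w)=(\Delta\tau)^{-j}\sum_{l=0}^{j}(-1)^l\binom{j}{l}s_{t-l}.
\end{equation}

\paragraph{Syntax and semantics.}
A \emph{differential safety property} $\varphi$ is a Boolean combination of atoms $\partial^j\in\mathcal R$ with $\mathcal R\subseteq\mathbb R^d$. Its \emph{order} $k$ is the largest $j$ that occurs. An atom holds at time $t$ if $\partial_t^j(w)\in\mathcal R$, and $\varphi$ is required to hold at all times $t>k$. The \emph{differential safety game} $\gG_\varphi$ is therefore the game $\gG_{P_\varphi}$ for
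\[
P_\varphi\coloneqq\{w\mid |w|\leq k,\text{ or $\varphi$ holds on $w$ at time }|w|\}.
\]
The synthesis proofs use only one fact about derivatives, which is visible in~\eqref{eq:der}:
\begin{equation}
\label{eq:local}
w\in P_\varphi\iff[w]_{k+1}\in P_\varphi .
\end{equation}

\begin{example}
\label{ex:cart}
A cart at $\sinit=0$ can wait, or move onto a ramp at $1$, from which it rolls to $3$. Formally, $\aS=\{0,1,3\}$, $\aA=\{0,1\}$, $\dT(0,a)=\{a\}$, and $\dT(1,a)=\dT(3,a)=\{3\}$. Let $\Delta\tau=1$ and let $\varphi$ be the speed limit $\partial^1\in[0,1]$. Entering the ramp respects the limit, but the following step does not. Hence $\mu_{P_\varphi}(01)=\emptyset$ and $\mu_{P_\varphi}(0)=\{0\}$.
\end{example}

\section{Shield Synthesis for a Single Property}
\label{sec:synthesis}
We first analyse the loop that both algorithms of~\cite{chk} share. We then apply the result to direct synthesis and show that its history length cannot be reduced.

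\subsection{Conflict Propagation}

A \emph{table} of depth $m\geq1$ is a map $\xi\colon D\to2^\aA$ with $D\subseteq\aS^{\leq m}$. We read it as an $m$-history dependent strategy: $\xi(w)$ means $\xi([w]_m)$, which is $\emptyset$ if $[w]_m\notin D$. A \emph{shift} is a triple $(h,a,g)$ with $h,g\in D$ and $g=[hs]_m$ for some $s\in\dT(h,a)$. Given a set $E$ of shifts, the procedure \textsc{Propagate} in Algorithm~\ref{alg:direct} repeatedly deletes actions that lead along $E$ to an empty entry.

\begin{algorithm}[t]
\caption{Direct synthesis, after~\cite{chk}}
\label{alg:direct}
\begin{algorithmic}[1]
\Procedure{Propagate}{$\xi,E$}\Comment{$\xi$ has domain $D$}
  \State $\aU\gets\{g\in D\mid\xi(g)=\emptyset\}$
  \While{$\aU\neq\emptyset$}
    \State $g\gets\mathrm{Pop}(\aU)$
    \ForAll{$h,a$ with $(h,a,g)\in E$}
      \State \textbf{if} $\xi(h)=\{a\}$ \textbf{then} insert $h$ into $\aU$
      \State $\xi(h)\gets\xi(h)\setminus\{a\}$
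    \EndFor
  \EndWhile
  \State \Return $\xi$
\EndProcedure
\Statex
\Procedure{Direct}{$\varphi$}\Comment{order $k$, depth $k$, domain $\aS^{\leq k}$}
  \ForAll{$h\in\aS^{\leq k}$}
    \State $\xi(h)\gets\{a\in\aA\mid hs\in P_\varphi\text{ for all }s\in\dT(h,a)\}$
  \EndFor
  \State $E\gets$ all shifts $(h,a,g)$, except those with $|h|=k\geq2$ and $h_1\not\to h_2$
  \State \Return \Call{Propagate}{$\xi,E$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

Intuitively, propagation is exact if the initial table contains all safe actions and permits no immediate violation. The set $H$ below collects the histories for which we want the answer.

\begin{restatable}[Propagation]{lemma}{lemProp}
\label{lem:prop}
Let $\xi^0$ be a table of depth $m$, let $E$ be a set of shifts, and let $H\subseteq P$ be sets of histories. Suppose that, for every $w\in H$,
\begin{enumerate}
\item[(a)] $\mu_P(w)\subseteq\xi^0(w)$, and
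\item[(b)] if $a\in\xi^0(w)$ and $s\in\dT(w,a)$, then $ws\in H$ and $([w]_m,a,[ws]_m)\in E$.
\end{enumerate}
Then \textnormal{\textsc{Propagate}}$(\xi^0,E)$ pops each entry at most once and returns a table that equals $\mu_P$ on $H$.
\end{restatable}

\subsection{Direct Synthesis}

Direct synthesis starts from the table of all actions that cause no violation in the next step. In Example~\ref{ex:cart}, this table permits both actions at $0$ and none at $1$. Popping $1$ then deletes the move onto the ramp.

As in~\cite{chk}, time bounds charge unit cost for evaluating a property on a window, testing a transition, and accessing a table entry. They assume $|\aS|\geq2$, which excludes only the game with a single path.

\begin{restatable}[Direct synthesis]{theorem}{thmDirect}
\label{thm:direct}
Let $\varphi$ have order $k\geq1$. Algorithm~\ref{alg:direct} returns, in time $\bigO(|\aS|^{k+1}|\aA|)$, a $k$-history dependent strategy $\xi$ that equals $\mu_{P_\varphi}$ on all path-connected histories in $P_\varphi$. If $\gG_\varphi$ has a winning strategy, then $\xi$ is a maximally permissive one. Otherwise, $\xi(\sinit)=\emptyset$.
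\end{restatable}

\subsection{Memory Requirements}

For the lower bound, we let the environment overwrite any move with $0$. A move that is not overwritten must make the $k$-th difference even. The right move then depends on the parity of the oldest state in the window.

\begin{restatable}[Hardness]{theorem}{thmHard}
\label{thm:hard}
There is a game graph with three states and two actions such that, for every $k\geq2$, some property $\varphi$ of order $k$ with two atoms has a $k$-history dependent winning strategy, but no $(k-1)$-history dependent one.
\end{restatable}

\section{Shield Synthesis for Safety Hierarchies}
\label{sec:hier}
We now turn to sequences of properties in which each one strengthens its predecessor, as when a speed limit is joined by an acceleration limit.

\subsection{Hierarchical Safety Conditions}

Let $\varphi_1,\dots,\varphi_k$ be properties such that $\varphi_i$ has order $i-1$. We abbreviate $P_i\coloneqq P_{\varphi_i}$ and $\mu_i\coloneqq\mu_{P_i}$.

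\begin{definition}[Hierarchy~\cite{chk}]
The sequence $\varphi_1,\dots,\varphi_k$ is a \emph{hierarchy} if, for $2\leq i\leq k$, every $w\in P_i$ with $|w|\geq i$ lies in $P_{i-1}$.
\end{definition}

The hierarchical winning condition demands $\varphi_{\min\{t,k\}}$ at every time $t$. It is the condition of the game $\gG_Q$, where
\[
Q\coloneqq\{w\mid w\in P_{\min\{|w|,k\}}\}=P_1\cap\dots\cap P_k .
\]

\paragraph{Winning windows.}
Let $\aW_i$ be the set of all $h\in\aS^i$ from which $P_i$ can be enforced. The action sets that~\cite{chk} associates with level $i$ are
\[
\xi_i(h)\coloneqq\{a\in\aA\mid[hs]_i\in\aW_i\text{ for all }s\in\dT(h,a)\}.
\]

\subsection{Iterative Synthesis}

Algorithm~\ref{alg:iter} builds a table $\eta_i$ of depth $i$ for each level. It stores only a set $\aC_i$ of candidate windows, and tries only the actions that survived the previous level. A final \emph{transient pass} handles histories shorter than $k$. The pruning loses nothing, since a strategy that enforces $P_i$ from a history of length at least $i$ also enforces $P_{i-1}$ from that same history.

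\begin{algorithm}[t]
\caption{Iterative synthesis, after~\cite{chk}}
\label{alg:iter}
\begin{algorithmic}[1]
\State $\eta_0\gets$ the constant strategy $\aA$
\For{$i=1,\dots,k$}
  \State $\aC_i\gets\{h\in\aS^i\cap P_i\mid\eta_{i-1}(h)\neq\emptyset\}$\Comment{domain of $\eta_i$}
  \ForAll{$h\in\aC_i$}
    \State $\eta_i(h)\gets\{a\in\eta_{i-1}(h)\mid[hs]_i\in\aC_i\text{ for all }s\in\dT(h,a)\}$
  \EndFor
  \State $\eta_i\gets$ \Call{Propagate}{$\eta_i$, all shifts within $\aC_i$}
\EndFor
\State let $\sigma(w)$ be $\eta_k(w)$ if $|w|\geq k$, and $\emptyset$ by default otherwise
\For{$j=k-1,\dots,1$ and $h\in\aC_j$}\Comment{transient pass}
  \State $\sigma(h)\gets\{a\in\aA\mid h\in P_j\text{ and }\sigma(hs)\neq\emptyset\text{ for all }s\in\dT(h,a)\}$
\EndFor
\State \Return $\eta_1,\dots,\eta_k,\sigma$
\end{algorithmic}
\end{algorithm}

\begin{restatable}[Iterative synthesis]{theorem}{thmIter}
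\label{thm:iter}
Let $\varphi_1,\dots,\varphi_k$ be a hierarchy. The output of Algorithm~\ref{alg:iter} has the following properties.
\begin{enumerate}
\item For each $i$, we have $\aW_i=\{h\in\aC_i\mid\eta_i(h)\neq\emptyset\}$, and $\eta_i=\xi_i$ on $\aW_i$.
\item For $k\geq2$, the table $\eta_k$ agrees with direct synthesis for $\varphi_k$ on every path-connected $w\in P_k$ with $|w|\geq k$, hence on every play of length at least $k$ of a winning strategy for $\gG_{\varphi_k}$.
\item We have $\sigma=\mu_Q$. So if $\gG_Q$ has a winning strategy, then $\sigma$ is a maximally permissive one.
\end{enumerate}
The running time is $\bigO\bigl(|\aS|+\sum_{i=1}^k|\aC_i||\aA||\aS|\bigr)\subseteq\bigO(|\aS|^{k+1}|\aA|)$.
\end{restatable}

The additive term $|\aS|$ is the cost of finding $\aC_1$. The sum absorbs it unless $\aC_1$ is empty.

\section{Related Work}

\paragraph{Higher-order shields.}
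The closest work is~\cite{chk}, which contains the only other proofs of these theorems that we know of. Equation~\eqref{eq:rec} is the counterpart, on entire histories, of its local characterisation of winning windows. Our invariant corresponds to its observation that actions witnessing an invariant set survive. We apply that observation to $\mu_P$ itself, which makes invariant families and shifted strategies unnecessary. Windows that are not paths need no separate analysis, the suffix lemma reduces to the monotonicity of $\mu_P$ in $P$, and the transient lemma reduces to~\eqref{eq:rec}.

\paragraph{Safety games and propagation.}
Maximally permissive control goes back to Ramadge and Wonham~\cite{rw}; see~\cite{bjw} for games. The worklist in \textsc{Propagate} is the standard one for Horn formulas and dependency graphs~\cite{dg,ls}. The argument that deletion never removes part of a solution is familiar from arc consistency~\cite{mackworth}. We claim none of these ideas as new.

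The textbook route to Theorem~\ref{thm:direct} would form a product with a memory of $k$ states, translate strategies in both directions, and invoke the solution of safety games, in the manner of~\cite[Lemma~4.1]{cfh}. One would then have to match Algorithm~\ref{alg:direct} with that solution. Lemmas~\ref{lem:safe} and~\ref{lem:prop} replace all of these steps, including the invoked theorem. They prove that theorem at depth one, and the argument is no longer at depth $m$.

\paragraph{Incremental synthesis and memory.}
Pruning a game with long memory by solving one with shorter memory also appears in work on delayed control~\cite{chen} and on window counting constraints~\cite{ff}. Colcombet, Fijalkow, and Horn~\cite{cfh} characterise the number of memory states that a safety objective needs, which is a different measure from history length. Like their lower bound and that of~\cite{chk}, our proof of Theorem~\ref{thm:hard} exhibits two plays that the strategy confuses. What changes is the game that produces them.

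\section{Conclusion}

Defining safe actions on entire histories reduces the correctness of direct and iterative synthesis to one recurrence and one loop invariant. Derivatives enter these proofs only through~\eqref{eq:local}, so they apply unchanged to other conditions on windows of bounded length. A natural next step is to check them in a proof assistant, together with an implementation of the shields.

\appendix

\section{Remarks}
\label{app:remarks}

\paragraph{Order one.}
For $k\geq2$, Algorithm~\ref{alg:direct} is the algorithm printed in~\cite{chk}, up to notation. For $k=1$, the printed case distinction assigns no predecessors to any history, so nothing is propagated. In Example~\ref{ex:cart}, its output would let the cart enter the ramp and then block. The text of~\cite{chk} makes clear that the classical safety algorithm is intended at order one, and this is what our definition of shifts gives.

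\paragraph{The transient pass.}
In~\cite{chk}, this pass ranges over all of $\aS^j$. For $k\geq2$ it then takes at least $|\aS|^{k-1}$ steps, however small the candidate sets are. That respects the bound $\bigO(|\aS|^{k+1}|\aA|)$, but in general not the bound in terms of the $|\aC_i|$. Algorithm~\ref{alg:iter} ranges over $\aC_j$ and is otherwise unchanged. The proof below shows that both versions return the same strategy.

\paragraph{Agreement of the two algorithms.}
Part~2 of Theorem~\ref{thm:iter} spells out the sense in which~\cite{chk} shows that the two algorithms give the same strategy: they agree along plays once a full window is available. On shorter histories, $\sigma$ serves the stricter game $\gG_Q$. The first moves for $\gG_{\varphi_k}$ are obtained from $\eta_k$ by applying~\eqref{eq:rec} with $P=P_k$.

\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:prelim}}

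\lemSafe*

\begin{proof}[of Lemma~\ref{lem:safe}]
A strategy that enforces $P$ from $w$ also enforces $P$ from each of its plays from $w$. This gives the inclusion $\subseteq$ in~\eqref{eq:rec}. By induction on plays, that inclusion shows that $\mu_P$ enforces $P$ from every history at which it is non-empty.

If $a$ lies in the right-hand side of~\eqref{eq:rec}, then permitting $a$ at $w$ and following $\mu_P$ afterwards therefore enforces $P$ from $w$. Hence $a\in\mu_P(w)$.

Finally, a winning strategy $\zeta$ satisfies $\emptyset\neq\zeta(w)\subseteq\mu_P(w)$ at each of its plays $w$ from $\sinit$, by the first sentence. So $\mu_P$ is winning, and its plays include those of~$\zeta$.\qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:synthesis}}

\lemProp*

\begin{proof}[of Lemma~\ref{lem:prop}]
Entries only shrink, and an entry joins $\aU$ exactly when it starts out empty or becomes empty. So the procedure terminates, having popped each empty entry once and no other entry.

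\emph{No safe action is deleted.} We show that the current table $\xi$ always satisfies
\[
\mu_P(w)\subseteq\xi(w)\qquad\text{for all }w\in H.
\]
Initially this is (a). Suppose that a step deletes some $a\in\mu_P(w)$ from the entry $h=[w]_m$, where $w\in H$. The popped entry is then $[hs]_m=[ws]_m$ for some $s\in\dT(w,a)$, so $\xi(ws)=\emptyset$. By (a) and (b), we have $ws\in H$. Equation~\eqref{eq:rec} and the invariant before the step give $\emptyset\neq\mu_P(ws)\subseteq\xi(ws)$, a contradiction.

\emph{Every surviving action is safe.} Let $\xi$ be the final table, $w\in H$, $a\in\xi(w)$, and $s\in\dT(w,a)$. By (b), we have $ws\in H$ and $([w]_m,a,[ws]_m)\in E$. Moreover, $\xi(ws)\neq\emptyset$, since otherwise popping $[ws]_m$ would have deleted $a$. As $H\subseteq P$, the strategy $\xi$ thus enforces $P$ from every $w\in H$ with $\xi(w)\neq\emptyset$. Hence $\xi(w)\subseteq\mu_P(w)$ on $H$.\qed
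\end{proof}

\thmDirect*

\begin{proof}[of Theorem~\ref{thm:direct}]
Let $P=P_\varphi$, and let $H$ be the set of path-connected histories in $P$. By~\eqref{eq:local}, the initial table satisfies, for every history $w$,
\[
\xi^0(w)=\{a\in\aA\mid ws\in P\text{ for all }s\in\dT(w,a)\}.
\]
Condition (a) follows from~\eqref{eq:rec}, because $\mu_P(ws)\neq\emptyset$ implies $ws\in P$. Condition (b) holds because appending a successor preserves path-connectedness, and $E$ contains every shift out of a path-connected history. Lemma~\ref{lem:prop} gives $\xi=\mu_P$ on $H$. Since $H$ contains $\sinit$ and all plays of $\mu_P$ from $\sinit$, the claims about $\gG_\varphi$ follow from Lemma~\ref{lem:safe}.

\emph{Complexity.} The source of a shift into $g$ is $g$ without its last state, possibly preceded by one further state. So initialising an entry and popping it each cost $\bigO(|\aA||\aS|)$. There are at most $2|\aS|^k$ entries.\qed
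\end{proof}

\thmHard*

\begin{proof}[of Theorem~\ref{thm:hard}]
Take $\aS=\{0,1,2\}$, $\aA=\{1,2\}$, $\dT(s,a)=\{0,a\}$, $\sinit=1$, and
\[
\varphi\coloneqq(\partial^0\in\{0\})\lor\bigl(\partial^k\in2(\Delta\tau)^{-k}\mathbb Z\bigr).
\]
Let $|w|\geq k$. Then $w0\in P_\varphi$. The sum in~\eqref{eq:der} is an integer in which the newest state has coefficient $1$, so exactly one action $a=f(w)$ has $wa\in P_\varphi$. This action depends only on $[w]_k$. Permitting $\{f(w)\}$ when $|w|\geq k$, and $\aA$ earlier, is thus a $k$-history dependent winning strategy.

Every winning strategy must permit exactly $\{f(w)\}$ at each of its plays $w$ of length at least $k$. Both $1\,0^{k-1}$ and $1\,0^{k}$ are such plays, because the environment can answer any action with $0$. They share their last $k-1$ states. But after appending $a$, their $k$-th differences are $a+(-1)^k$ and $a$, respectively. Hence $f(1\,0^{k-1})=1$ and $f(1\,0^k)=2$, and the strategy is not $(k-1)$-history dependent.\qed
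\end{proof}

\subsection{Proofs of Section~\ref{sec:hier}}

\thmIter*

\begin{proof}[of Theorem~\ref{thm:iter}]
Put $\mu_0\equiv\aA$. Plays from $w$ are at least as long as $w$, so the definition of a hierarchy gives
\begin{equation}
\label{eq:mono}
\mu_i(w)\subseteq\mu_{i-1}(w)\qquad\text{for }|w|\geq i\geq1 .
\end{equation}

\emph{The levels.} We show by induction that $\eta_i(w)=\mu_i(w)$ whenever $|w|\geq i$. This is clear for $i=0$. For $i\geq1$, the induction hypothesis and~\eqref{eq:local} give
\[
H\coloneqq\{w\mid[w]_i\in\aC_i\}=\{w\in P_i\mid|w|\geq i\text{ and }\mu_{i-1}(w)\neq\emptyset\}.
\]
By~\eqref{eq:mono}, $H$ contains every $w$ with $|w|\geq i$ and $\mu_i(w)\neq\emptyset$. On histories of length at least $i$ outside $H$, both $\eta_i$ and $\mu_i$ are therefore empty. At $w\in H$, the initial table of level $i$ permits
\[
\{a\in\mu_{i-1}(w)\mid ws\in H\text{ for all }s\in\dT(w,a)\}.
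\]
This set contains $\mu_i(w)$ by~\eqref{eq:mono} and~\eqref{eq:rec}, which is condition (a). Condition (b) holds because all shifts within $\aC_i$ are used. Lemma~\ref{lem:prop} completes the induction.

\emph{Parts 1 and 2.} A window $h\in\aS^i$ lies in $\aW_i$ iff $\mu_i(h)\neq\emptyset$, that is, iff $\eta_i(h)\neq\emptyset$. For such $h$, Equation~\eqref{eq:rec} reads
\[
\eta_i(h)=\{a\in\aA\mid\eta_i([hs]_i)\neq\emptyset\text{ for all }s\in\dT(h,a)\}=\xi_i(h).
\]
On the histories of Part~2, direct synthesis returns $\mu_k$ by Theorem~\ref{thm:direct}, and $\mu_k=\eta_k$ there.

\emph{Part 3.} On histories of length at least $k$, the sets $Q$ and $P_k$ coincide, so $\mu_Q=\mu_k=\sigma$. At length $j<k$, the sets $Q$ and $P_j$ coincide, so the assignment in the transient pass is Equation~\eqref{eq:rec} for $Q$. By downward induction on $j$, a pass over all $h\in\aS^j$ yields $\sigma=\mu_Q$. Skipping $h\notin\aC_j$ changes nothing, since $Q\subseteq P_j$ gives $\mu_Q(h)\subseteq\mu_j(h)=\eta_j(h)=\emptyset$.

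\emph{Complexity.} We list $\aC_1$ by scanning $\aS$. For $i\geq2$, we list $\aC_i$ by testing each member of $\aC_{i-1}$ preceded by each state, in time $\bigO(|\aC_{i-1}||\aS|)$. Each candidate is initialised once, popped at most once, and visited at most once by the transient pass, each time at cost $\bigO(|\aA||\aS|)$. Finally, $\sum_{i=1}^k|\aC_i|\leq2|\aS|^k$.\qed
\end{proof}

\end{document}
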